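# Evaluating a Hiring Fairness Constraint Without Imposing It: Sharp Limits of Screening Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm considering a diversity quota on its shortlists would like to know how many more women it would hire. We determine how accurately this can be predicted from records of jobs that had no quota. We use the two-stage model of Parasurama and Ipeirotis (2023): men and women are identically distributed, a screener with a known score distribution shortlists $k$ applicants, and one gender-blind manager scores them independently and hires the best. We replace their parametric dependency by the assumption that better screening scores give stochastically better manager scores.

The effect of the quota is identified, because a weak applicant pool occasionally forces the screener to interview low scorers. Our main result is the exact limit of the minimax error as $k$ grows. Take a 50/50 shortlist, a female share $p<1/2$, and pools of a common size much larger than $k$. With $e^{(\lambda+o(1))k}$ logged jobs, the error vanishes if and only if $\lambda\ge \frac1{2p}-1+\ln 2p$. The upper bound needs only the screening scores and the identity of each hire. The lower bound holds even if every interview score is recorded.

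Logs from sufficiently smaller pools remove this exponential barrier but leave a second one. For long shortlists, error $\varepsilon$ then takes $k^{\Theta(\log 1/\varepsilon)}$ jobs if only hires are recorded, while $\mathrm{poly}(1/\varepsilon)$ jobs suffice if the manager's runners-up are recorded too.

## 1 Introduction

Many diversity policies constrain who is interviewed and leave the final decision to a manager. The Rooney Rule is one example, and the fairness-aware ranking in LinkedIn Recruiter is another (Geyik et al. 2019). Such a policy fixes the composition of the shortlist. Its effect on hires depends on the manager.

Parasurama and Ipeirotis (2023) show that this effect ranges from nothing to full parity even when the manager is unbiased. It depends on how closely she agrees with the screener, so it has to be measured. They measure it on records from eight firms, none of which used a quota, by fitting a one-parameter dependency and by simulating machine-learned copies of the screener and the manager. Both methods must predict how the manager would treat women whom the screener would normally reject. How much of such a prediction can come from the data, and how much must come from the functional form?

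One might expect the data to be silent, since the screener is deterministic and never explores. However, it fills a fixed number of seats from a random pool. When the pool is weak, it interviews applicants who would ordinarily need a quota to get in. We determine how much these accidents reveal. Throughout, the groups are identically distributed, the distribution of screening scores is known, and all jobs have the same shortlist length $k$. They also share one gender-blind manager, whose scores are independent across candidates and stochastically increasing in the screening score.

1. **An exact threshold (Theorem 1).** For one hire per job and growing $k$, we find the limiting minimax error for every exponential growth rate of the log. If logged pools are as large as the target pool, exponentially many jobs are necessary. For a 50/50 shortlist, no subexponential log even halves the worst-case error of guessing.
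2. **A second barrier (Theorem 2).** Suppose logged jobs interview at least as large a fraction of their applicants as the quota would of the women. For small fixed $\varepsilon$ and large $k$, error $\varepsilon$ takes $k^{\Theta(\log 1/\varepsilon)}$ records of hires. With the manager's rankings, the number needed does not grow with $k$.
3. **Many hires (Theorem 3).** When the number of hires grows but stays below a fixed fraction of the shortlist, the threshold is unchanged, provided rankings are recorded.
4. **Fixed shortlists (Theorem 4).** With all sizes fixed and $N$ jobs, we find an explicit exponent $\gamma$ such that the minimax error is of order $N^{-\gamma}$. This requires that the quota reject fewer women than men and that $\gamma<1/2$.

The main difficulty is the upper bound in Theorem 1. Even a weak pool does not produce a shortlist that resembles a quota shortlist, which combines many high scorers with a thin tail of low scorers. Importance weighting would pay a second exponential factor to correct for this. We show that the hiring probability is a bounded analytic function of the shortlist's composition, uniformly over managers and over $k$. Analytic continuation then reduces the second factor to a polynomial.

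Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the results, Section 5 illustrates their magnitudes, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Related Work

Theoretical work on shortlist constraints studies their effects under a specified model of the decision maker. Kleinberg and Raghavan (2018) analyze the Rooney Rule under implicit bias. Fershtman and Pavan (2021) show that soft affirmative action can backfire when minority candidates are harder to evaluate. Parasurama and Ipeirotis (2023, 2025) identify the role of agreement between screener and manager, and estimate counterfactual effects from hiring records. Li et al. (2024) also evaluate screening rules, including a quota, on historical records. To our knowledge, the minimax error of such evaluations for a shortlist quota has not been determined.

Observing outcomes only for selected candidates is known as the *selective labels* problem. Lakkaraju et al. (2017) address it through differences in leniency across decision makers, and Cowgill (2020) through noise in their decisions. A weak pool plays the part of a lenient decision maker here. Where there is no overlap, shape restrictions give bounds (Manski and Pepper 2000; Khan et al. 2024), and Proposition 1 is of that kind. Where overlap is weak, estimation can be slower than the parametric rate (Khan and Tamer 2010). Theorem 4 uses the standard truncation and two-point arguments for that situation.

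Candidates also compete, so a policy must be evaluated on whole lists. Importance sampling then generally needs a sample exponential in the divergence between the two laws of the list (Chatterjee and Diaconis 2018). Swaminathan et al. (2017) avoid this cost by assuming additive rewards. Han et al. (2025) show that coverage of single items suffices for learning an assortment under the multinomial logit model. We assume neither additivity nor a logit manager.

Two of our tools come from the unseen-species problem of Good and Toulmin (1956). Smoothing a series by Euler's transformation was introduced there by Efron and Thisted (1976) and analyzed by Orlitsky et al. (2016). Lower bounds by matching moments are also standard there (see Polyanskiy and Wu 2019). What allows these tools to be used for hiring is the uniform analytic bound in Lemma 3.

## 3 Model

A *target job* has $n$ applicants, of whom $n_f$ are women and $n_m$ are men. Each has a screening score $Q^S$, normalized to be uniform on $[0,1]$. We treat this normalization as known, since it requires no interviews. The *quota* shortlists the best $k_f$ women and the best $k_m$ men, where $1\le k_g<n_g$ and $k=k_f+k_m$. The manager gives each shortlisted candidate a score $H$ and hires the highest. Our goal is to estimate

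$$\pi=\Pr(\text{a woman is hired under the quota}).$$

It is convenient to describe an applicant by the *depth* $X=\frac nk(1-Q^S)$. Shallower applicants have better scores, and an unconstrained shortlist for the target job ends near depth 1.

### 3.1 Dependency between the Two Scores

The pairs $(X,H)$ are independent and identically distributed across applicants of both genders.

**Definition (Manager).** *A manager is any joint law of $(X,H)$ under which $H$ has no atoms and $\Pr(H\le h\mid X=t)$ is nondecreasing in $t$ for every $h$.*

This includes the Gaussian copula and the mixture dependency of Parasurama and Ipeirotis (2023).

### 3.2 The Log

The firm has records of $N$ independent jobs with the same manager. Each had $n_0>k$ applicants, of whom the best $k$ were interviewed without regard to gender. The *cutoff* $\tau$ of a job is the depth of its best rejected applicant. Given $\tau$, the shortlisted depths, in random order, are independent and uniform on $[0,\tau]$.

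Every record contains the applicants' screening scores and genders. We consider three kinds of log:

- A *hires-only* log adds the identity of the hire.
- A *ranked* log adds the manager's ranking of the shortlist.
- A *scored* log adds $H$ for everyone interviewed.

The *minimax error* is $\inf_{\hat\pi}\sup E|\hat\pi-\pi|$. The infimum is over all estimators, possibly randomized, and the supremum is over all managers.

Our lower bounds use the two-point inequality. If two managers give logs at total variation distance at most $\delta$, the minimax error is at least $(1-\delta)|\pi_0-\pi_1|/2$.

### 3.3 Long Shortlists

Except in Section 4.5, we let $k\to\infty$ with

$$\frac{n_f}{n}\to p,\qquad \frac{k_f}{k}\to\kappa,\qquad \frac{n_0}{n}\to\beta,\qquad \frac kn\to s .$$

We assume $0<p<\kappa<1$, $0<\beta\le1$ and $0\le s<\min\{\beta,p/\kappa\}$. The parity constraint is $\kappa=1/2$. Terms $o(1)$ are uniform over managers.

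Write $q=1-p$. Under the quota, the men's list ends near depth $a=(1-\kappa)/q<1$ and the women's near $\kappa/p>1$. Any depth $x\in(a,\kappa/p]$ divides the shortlist into three *zones*: $[0,a]$, $(a,x]$ and $(x,\kappa/p]$. Their limiting shares of the seats are

$$a,\qquad b=p(x-a),\qquad c=\kappa-px,\qquad\text{with } a+b+c=1. \tag{3.1}$$

Later, $x$ will be the depth that the log reaches, so zone 3 will be unobserved.

**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $N,\ k$ | Number of logged jobs; length of the shortlist |
| $p,\ \kappa$ | Female share of the applicants; of the quota shortlist |
| $\beta$ | Size of a logged pool relative to the target pool |
| $s$ | Fraction of the target pool that is shortlisted |
| $a,b,c$ | Shares of the quota shortlist in zones 1, 2, 3 |
| $G_j$ | Distribution function of $H$ when depth is uniform on zone $j$ |

By the definition of a manager, $G_1\le G_2\le G_3$.

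## 4 Theoretical Results

### 4.1 What Typical Jobs Reveal – A Baseline

We compare the quota shortlist with a *stand-in list*, in which further candidates from zone 2 take the seats of zone 3. It consists of $k$ independent candidates with depths drawn from

$$\nu_x=a\,U[0,a]+(1-a)\,U[a,x].$$

Let $V(x)$ be the probability that its winner is in zone 1.

**Lemma 1.** *For fixed $x\in(a,\kappa/p]$,*

$$1-\pi=q\int G_2^{bk}G_3^{ck}\,d\big(G_1^{ak}\big)+o(1),\qquad V(x)=\int G_2^{(b+c)k}\,d\big(G_1^{ak}\big)+o(1). \tag{4.1}$$

*If $\beta=1$, a logged hire is in zone 1 with probability $V(1)+o(1)$.*

The factor $q$ appears because men occupy only zone 1, where they form a share $q$. The proof is in Appendix A.1.

The first integral lies in $[a,1]$, so $p-o(1)\le\pi\le\kappa+o(1)$. Without any data, the guess $(p+\kappa)/2$ therefore has error at most $(\kappa-p)/2+o(1)$.

**Proposition 1.** *Let $\beta=1$, and let $\Gamma$ be $q$ times the probability that a logged hire is deeper than $a$. Then*

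$$p\,\Gamma-o(1)\ \le\ \pi-p\ \le\ \Gamma+o(1),$$

*and neither of the factors $p$ and $1$ can be improved.*

*Proof.* Take $x=1$, so that $b/(b+c)=p$. Let $Z_1,Z_2,Z_3,Z_3'$ be independent with distribution functions $G_1^{ak},G_2^{bk},G_3^{ck},G_2^{ck}$. By Lemma 1, up to $o(1)$,

$$\pi-p=q\Pr(\max\{Z_2,Z_3\}>Z_1),\qquad \Gamma=q\Pr(\max\{Z_2,Z_3'\}>Z_1).$$

The upper bound holds because $Z_3'$ stochastically dominates $Z_3$. For the lower bound,

$$\Pr(Z_2>Z_1)\ge\Pr(Z_2>\max\{Z_1,Z_3'\})=\tfrac{b}{b+c}\Pr(\max\{Z_2,Z_3'\}>Z_1).$$

The upper bound is attained when $G_3=G_2$. For the lower one, take $G_1(h)=h$ and $G_2(h)=h^\eta$ on $[0,1]$, and give negative scores beyond depth 1. The two probabilities become $\eta b/(a+\eta b)$ and $\eta(b+c)/(a+\eta(b+c))$. Their ratio tends to $p$ as $\eta\to0$. □

Counting the hires from the bottom of past shortlists thus determines the quota's gain within a factor $1/p$. We next ask what the rare weak pools add.

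### 4.2 Size of the Log – $N$

Set $I(x)=0$ for $x\le1/\beta$. For $1/\beta<x<1/s$, set

$$I(x)=-\ln(\beta x)+\frac{\beta-s}{s}\ln\frac{1-s/\beta}{1-sx},$$

read as $\beta x-1-\ln(\beta x)$ when $s=0$. This function is continuous, and it is strictly increasing beyond $1/\beta$. Fix a constant $\bar x>\max\{1/\beta,\kappa/p\}$ with $s\bar x<1$. Call a logged job *$x$-usable* if its cutoff lies in $[x,\bar x]$.

**Lemma 2.** *Fix $x\in(a,\kappa/p]$. The probability that a logged job interviews someone deeper than $x$, and the probability that it is $x$-usable, both equal $e^{-kI(x)+o(k)}$. Both tend to 1 if $x<1/\beta$.*

*Proof.* The number of applicants of depth at most $x$ is $B\sim\mathrm{Bin}(n_0,xk/n)$. The job interviews someone deeper if $B\le k-1$, and its cutoff exceeds $x$ if $B\le k$.

For $x>1/\beta$ and $j\in\{k-1,k\}$, the standard binomial bounds (Ash 1965, §4.7) place $\Pr(B\le j)$ between $e^{-n_0d}/\sqrt{8j}$ and $e^{-n_0d}$. Here $d$ is the binary relative entropy of $j/n_0$ with respect to $xk/n$, and $n_0d/k\to I(x)$. For $x<1/\beta$, use the law of large numbers. The case $x=1/\beta$ follows by monotonicity and the continuity of $I$. Finally, $I(\bar x)>I(x)$, so cutoffs beyond $\bar x$ are negligible in comparison. □

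A usable job reaches the right depths, but its shortlist has the wrong composition. The next lemma corrects for this at polynomial cost. Put

$$R=\max\Big\{2,\ \frac1a,\ \bar x,\ \frac{\bar x(1-a)}{x-a}\Big\},\qquad \rho=1+\frac1{8R^2}.$$

**Lemma 3 (Extrapolation).** *Fix $x\in(a,\kappa/p]$ and an integer $L\ge1$, and condition on a job having cutoff $\tau\in[x,\bar x]$.*

*(i) There is a statistic of its hires-only record that is bounded in absolute value by $2R(kR)^L$ and whose mean is within $16R^3\rho^{-L}$ of $V(x)$, for every manager.*

*(ii) There is a statistic of its ranked record with the same mean that is bounded by $2R^{L+1}$. It uses only the manager's top $L+1$ candidates.*

*Proof.* Let $w$ be the density of $\nu_x$ relative to $U[0,\tau]$, so that $0\le w\le R$. Give each candidate the label $y=\mathbf 1\{X\le a\}$. Let $G$ and $G_\nu$ be the distribution functions of $H$ under $U[0,\tau]$ and $\nu_x$. Let $dY(h)=E_{\nu_x}[y;\,H\in dh]$, so that $0\le dY\le dG_\nu$. Define the polynomial

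$$f(z)=k\int\big((1-z)G+zG_\nu\big)^{k-1}dY=\sum_j f_jz^j .$$

Then $f(1)=V(x)$.

*Step 1: the coefficients can be estimated.* For a candidate with depth uniform on $[0,\tau]$,

$$\begin{aligned}(1-z)G(h)+zG_\nu(h)&=E\big[(1+z(w-1))\mathbf 1\{H<h\}\big]\\ &=E\big[\mathbf 1\{H<h\}+z(1-w)\mathbf 1\{H>h\}\big].\end{aligned}$$

Number the shortlist $(1),\dots,(k)$ from the manager's favorite downward. Substitute either expression for each of the $k-1$ factors in $f$. By independence,

$$f(z)=E\Big[w_{(1)}y_{(1)}\prod_{l\ge2}\big(1+z(w_{(l)}-1)\big)\Big]=E\Big[\sum_{j=0}^{k-1}z^j\,w_{(j+1)}y_{(j+1)}\prod_{l\le j}(1-w_{(l)})\Big].$$

Inside each expectation, the coefficient of $z^j$ is an unbiased estimate $\hat f_j$ of $f_j$. The first depends on the manager only through the hire and satisfies $|\hat f_j|\le R(kR)^j$. The second uses her top $j+1$ candidates and satisfies $|\hat f_j|\le R^{j+1}$.

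*Step 2: $f$ is bounded on a disc around $[0,1]$.* Since $w\le R$, we have $1-G_\nu\le R(1-G)$. Monotonicity of the manager gives $1-G_\nu\ge a(1-G_1)\ge(1-G)/R$. With $M=\max\{G,G_\nu\}$, it follows that

$$|G-G_\nu|\le R(1-M),\qquad 1-M\ge(1-G_\nu)/R .$$

Let $\alpha=1/(2R)$. For complex $z$ with $|z-\frac12|\le\frac12+\alpha$,

$$|(1-z)G+zG_\nu|\le M+\alpha|G-G_\nu|\le1-\frac{1-M}2\le 1-\frac{1-G_\nu}{2R}=:\tilde G .$$

Since $dY\le dG_\nu=2R\,d\tilde G$, on this disc

$$|f(z)|\le2R\int k\,\tilde G^{k-1}d\tilde G\le2R. \tag{4.2}$$

*Step 3: continuation to $z=1$.* Let $z(u)=\alpha u/(1-(1-\alpha)u)$, so that $z(0)=0$ and $z(1)=1$. Its pole lies beyond $\rho=1+\alpha^2/2$. It therefore maps $|u|\le\rho$ onto the disc with diameter $[z(-\rho),z(\rho)]$. We have $z(-\rho)\ge-\alpha$ because $\alpha\rho\le1$, and

$$z(\rho)-1\le\frac{\alpha^2/2}{\alpha-\alpha^2/2}\le\alpha.$$

Hence (4.2) applies on the image. By Cauchy's estimate, $f(z(u))=\sum_l e_lu^l$ with $|e_l|\le2R\rho^{-l}$. Thus

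$$\Big|f(1)-\sum_{l\le L}e_l\Big|\le\frac{2R\rho^{-L}}{\rho-1}=16R^3\rho^{-L}.$$

The function $z(u)^j$ is the generating function of the time of the $j$-th success in trials with success probability $\alpha$. Therefore $\sum_{l\le L}e_l$ is the mean of

$$\sum_{j\le L}\Pr(\mathrm{Bin}(L,\alpha)\ge j)\,\hat f_j .$$

The two choices of $\hat f_j$ from Step 1 give the two statistics. □

It remains to bound the effect of the unobserved zone. With $b$ and $c$ as in (3.1), define

$$W(x)=\frac{q\,c}{1-c}\left[a+b\Big(\frac b{b+c}\Big)^{(1-c)/c}\right],\qquad W(\kappa/p)=0 .$$

This function is continuous and satisfies $W(x)\le qc$. It is positive for $x<\kappa/p$.

**Lemma 4.** *For fixed $x\in(a,\kappa/p)$, we have $-o(1)\le1-\pi-qV(x)\le W(x)+o(1)$.*

*Proof.* Let $Z$ have distribution function $G_1^{ak}$. By (4.1), the quantity in question equals

$$q\,E\big[G_2(Z)^{bk}\big(G_3(Z)^{ck}-G_2(Z)^{ck}\big)\big]+o(1).$$

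The expectation is nonnegative. Since $G_3\le1$, it is at most $E\,g(T)$, where

$$T=-k\ln G_2(Z),\qquad g(t)=e^{-bt}-e^{-(b+c)t}.$$

Now $T\le T_0:=-k\ln G_1(Z)$, and $T_0$ is exponential with rate $a$. The function $g$ increases up to the point $t^*$ where $e^{-ct^*}=b/(b+c)$, and decreases afterward. Hence $g(T)\le g(\min\{T_0,t^*\})$.

Using $a+b+c=1$, we get $E\,g(T_0)=ac/(1-c)$. By memorylessness,

$$\begin{aligned}E\,g(\min\{T_0,t^*\})-E\,g(T_0)&=e^{-at^*}\Big[\frac{b\,e^{-bt^*}}{a+b}-(b+c)e^{-(b+c)t^*}\Big]\\&=\frac{bc}{1-c}\,e^{-(1-c)t^*}.\end{aligned}$$

Adding the two terms gives

$$q\,E\,g(\min\{T_0,t^*\})=W(x), \tag{4.3}$$

which proves the lemma. □

Define the *reach* of a log with growth rate $\lambda\ge0$ as

$$x_\lambda=\max\{x\le\kappa/p:\ I(x)\le\lambda\}.$$

Note that $x_\lambda\ge1>a$.

**Theorem 1.** *Suppose that $(\ln N)/k\to\lambda\in[0,\infty)$ and that $N$ grows faster than every power of $k$. For hires-only, ranked and scored logs alike, the minimax error converges to*

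$$\tfrac12W(x_\lambda).$$

*In particular, it converges to zero if and only if $\lambda\ge I(\kappa/p)$.*

*Proof.* It suffices to prove the upper bound for hires-only logs and the lower bound for scored logs.

*Upper bound.* Fix $x\in(a,x_\lambda)$ and $L\ge1$. Either $x<1/\beta$ or $I(x)<\lambda$. In both cases Lemma 2 shows that the number $N'$ of $x$-usable jobs exceeds any fixed power of $k$ with probability tending to 1.

Let $\hat V$ be the average over these jobs of the statistic in Lemma 3(i). Given the cutoffs, the terms are independent. So $\hat V$ has bias at most $16R^3\rho^{-L}$ and standard deviation at most $2R(kR)^L/\sqrt{N'}$. Take

$$\hat\pi=1-q\hat V-\tfrac12W(x),$$

clipped to $[0,1]$. By Lemma 4, its error is at most $\frac12W(x)+16R^3\rho^{-L}+o(1)$. Let $k\to\infty$, then $L\to\infty$, and then $x\uparrow x_\lambda$.

*Lower bound.* Assume $x_\lambda<\kappa/p$ and fix $x\in(x_\lambda,\kappa/p)$, with $t^*$ as in Lemma 4. Give each candidate independent uniform variables $U,U'$ on $[0,1]$. Manager 0 uses

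$$H=\begin{cases}\max\{U,\ e^{-(t^*+U'/k)/k}\}&\text{if }X\le a,\\ U&\text{if }X>a.\end{cases}$$

Manager 1 uses $H-\psi(X)$, where $\psi$ is any fixed nondecreasing function that is zero on $[0,x]$ and positive beyond. Both are managers in our sense.

Their logs coincide unless some job interviews a candidate deeper than $x$. By Lemma 2, this has probability at most $Ne^{-kI(x)+o(k)}\to0$.

For both managers, the variable $T$ of Lemma 4 is at most $t^*+1$ and converges in law to $\min\{T_0,t^*\}$. For manager 0 we have $G_3=G_2$, so $1-\pi_0=qE\,e^{-(b+c)T}+o(1)$. For manager 1, take $X$ uniform on zone 3. Since $k(1-Z)\le t^*+1$,

$$k\big(1-G_3(Z)\big)\le(t^*+1)\Pr\Big(\psi(X)<\frac{t^*+1}k\Big)\to0 .$$

Hence $1-\pi_1=qE\,e^{-bT}+o(1)$. By (4.3), $\pi_0-\pi_1\to W(x)$. Apply the two-point inequality and let $x\downarrow x_\lambda$. □

The function $\psi$ can be as small and as smooth as one likes, so the two managers need not differ abruptly.

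**Corollary 1.** *Consider the parity constraint $\kappa=1/2$, with $\beta=1$.*

*(i) If $s=0$, the threshold is $I(\kappa/p)=\frac1{2p}-1+\ln2p$.*

*(ii) If $\ln N=o(k)$, the minimax error is at least $\frac{1-2p}{4(1+2p)}-o(1)$. Guessing achieves $\frac{1-2p}4+o(1)$.*

*Proof.* Part (i) is a substitution. For (ii), the lower bound above uses no minimum growth of $N$. Here $x_0=1$ and $c=\frac12-p$, and $W(1)\ge qac/(1-c)$ with $qa=\frac12$. □

### 4.3 Size of the Logged Pools – $\beta$

If $\beta\le p/\kappa$, a typical logged job already goes as deep as the quota, and the threshold in Theorem 1 is zero. The only remaining problem is the composition of the list. The next result shows that the polynomial factor in Lemma 3(i) is unavoidable.

**Theorem 2.** *Let $\beta\le p/\kappa$. There are constants $c_0,C_0,\varepsilon_0>0$, depending only on $(p,\kappa,\beta,s)$, such that the following hold for each $\varepsilon<\varepsilon_0$ and all sufficiently large $k$.*

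*(i) For hires-only logs, the minimax error is at most $\varepsilon$ if $N\ge k^{C_0\ln(1/\varepsilon)}$. It exceeds $\varepsilon$ if $N\le k^{c_0\ln(1/\varepsilon)}$.*

*(ii) For ranked logs, the minimax error is at most $\varepsilon$ if $N\ge\varepsilon^{-C_0}$. Only the top $C_0\ln(1/\varepsilon)$ positions of each ranking are needed.*

Logged shortlists vary in composition by about $k^{-1/2}$. Two managers whose choice probabilities agree to order $L$ at the typical composition therefore differ by about $k^{-L/2}$ in the log. Under the quota, they can still differ by $e^{-O(L)}$. Appendix A.2 constructs such managers and proves the theorem.

### 4.4 Number of Hires – $n_h$

Now let the manager select her top $n_h$ candidates, and let $\pi$ be the expected female share among them.

**Theorem 3.** *Suppose that $n_h\to\infty$, $n_h\le ak$ and $(\ln N)/k\to\lambda\in[0,\infty)$. For ranked and scored logs, the minimax error converges to $\frac12q(\kappa-px_\lambda)$.*

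The threshold is again $I(\kappa/p)$. The proof is in Appendix A.3.

### 4.5 The Case of a Fixed Shortlist

We return to a single hire, hold all sizes fixed, and let $N\to\infty$. The quota rejects $r_f=n_f-k_f$ women and $r_m=n_m-k_m$ men. A logged job rejects $r=n_0-k$ applicants.

**Theorem 4.** *For all sizes, $\pi$ has an unbiased estimator from a hires-only log, and is therefore identified. If $r_f<r_m$ and*

$$\gamma=\frac{r_f+1}{r+1}<\frac12,$$

*then the minimax error is $\Theta(N^{-\gamma})$ for all three kinds of log, with constants depending on the sizes.*

When $n_0=n$, the exponent is roughly the female share of the applicants whom the quota rejects. The proof is in Appendix A.4.

### 4.6 Expected Quality of Hires

Return to the setting of Theorem 1. Give each candidate a true quality $Q\in[0,1]$, with the triples $(X,H,Q)$ independent and identically distributed.

**Corollary 2.** *If $\lambda>I(\kappa/p)$, the expected quality of the hire under the quota can be estimated with vanishing worst-case error from a hires-only log that includes each hire's quality. If $\lambda<I(\kappa/p)$, this is impossible, even from a scored log that includes every interviewee's quality.*

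*Proof.* For the first claim take $x=\kappa/p$. By Appendix A.1, the expected qualities under the quota and the stand-in list differ by $o(1)$. The proof of Lemma 3(i) uses only that $0\le y\le1$ and that the hire's label is observed, so it applies with $y=Q$. Lemma 2 supplies exponentially many usable jobs, and we average as in Theorem 1.

For the second claim take $x\in(x_\lambda,\kappa/p)$ and $H=U$. Compare $Q=0$ with $Q=\mathbf 1\{X>x\}$. The logs coincide with probability tending to 1, while the expected qualities differ by $c+o(1)$. □

## 5 Numerical Illustration

The average job in Parasurama and Ipeirotis (2023) has 233 applicants and 36 interviews. Their data contain 3,608 jobs, so $\ln N\approx8.2$. Table 2 evaluates the threshold exponent at these sizes for a 50/50 shortlist and $\beta=1$.

**Table 2: Threshold Exponent by Female Share of Applicants**

| $p$ | 0.40 | 0.30 | 0.25 | 0.20 |
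|---|---|---|---|---|
| $k\,I(\kappa/p)$ | 1.2 | 7.2 | 14.8 | 30.1 |

A log of this size is near the threshold at $p=0.3$ and far below it at $p=0.2$. At $p=0.3$, the floor in Corollary 1 is 6.25 percentage points, against 10 points for guessing. With 70 women among the 233 applicants, the exponent in Theorem 4 is $53/198\approx0.27$.

These figures indicate scale only. They omit subexponential factors, which are large for the hires-only estimator, and real jobs differ in their sizes and managers. They do not show that any published estimate is wrong.

## 6 Discussion and Conclusion

The results have four implications for a firm whose hiring fits the model.

First, past records can show that a quota will do little. If few hires came from the bottom of past shortlists, Proposition 1 bounds the gain for every manager. The same count leaves the size of the gain uncertain by a factor $1/p$.

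Second, a more flexible prediction model does not remove the worst-case error. Any counterfactual simulation built from the log is an estimator in the sense of Theorem 1. Below the threshold, an accuracy guarantee beyond that theorem must come from further assumptions about the manager.

Third, the threshold rises quickly as the minority becomes smaller. The effect of parity is hardest to predict for the jobs in which women are scarcest.

Fourth, the kind of record can matter more than the number of records. Jobs with smaller pools supply the missing depth. Once depth is covered, recording the manager's runners-up removes the dependence on shortlist length.

### Future Work

Our upper bounds assume one manager, one shortlist length and identically distributed groups. The lower bounds carry over to any larger model that contains this one, but the upper bounds need not. Two quantitative questions also remain. One is the exact power of $1/\varepsilon$ in Theorem 2(ii). The other is the threshold for many hires when only the unordered set of hires is recorded.

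## Appendix

## A Proofs

### A.1 Reduction to Zones (Lemma 1)

Given the depths in a list, a shallower candidate $i$ is hired at least as often as a deeper candidate $l$. Indeed, $\mathbf 1\{i\text{ hired}\}-\mathbf 1\{l\text{ hired}\}$ is nondecreasing in $H_i$, and it has mean zero when $H_i$ has the law of $H_l$. This holds for any number of hires.

Let the *threshold list* consist of all men of depth at most $a$ and all women of depth at most $\kappa/p$. It has $k_m+o_P(k)$ men and $k_f+o_P(k)$ women. Within each gender, both this list and the quota shortlist are initial segments in order of depth.

Offer the union of the two lists to the manager. The candidates who belong to only one list are the deepest $o_P(1)$ fraction of their gender in the union. By the first paragraph, one of them wins with probability $o(1)$. Otherwise both lists give the same hire, so we may work with the threshold list.

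Condition on its numbers of men and women in each zone. The zones contain $ak$, $bk$ and $ck$ members, each up to a factor $1+o_P(1)$. Men appear only in zone 1, where their share is $q+o_P(1)$. Members of a zone are independent with uniform depths, whatever their gender.

The best of $j$ scores in zone $i$ has distribution function $G_i^{\,j}$. For real $0<j<j'$, the laws $G_i^{\,j}$ and $G_i^{\,j'}$ are within $1-j/j'$ in total variation. To see this, write the second as the maximum of independent variables with laws $G_i^{\,j}$ and $G_i^{\,j'-j}$. The first variable is the larger with probability $j/j'$. We may therefore replace the zone counts by $ak$, $bk$ and $ck$ at a cost of $o(1)$. This gives the first formula in (4.1).

The stand-in list has zone counts $ak(1+o_P(1))$ and $(b+c)k(1+o_P(1))$, which gives the second formula. When $\beta=1$, compare a logged shortlist with the list of all applicants of depth at most 1. The same argument gives the last claim.

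Finally, if $x=\kappa/p$, the threshold and stand-in lists have the same two zones and the same limiting counts. Given the winner's zone and score, the expected quality does not depend on the counts. The expected qualities of the two winners thus differ by $o(1)$, as used in Corollary 2. □

### A.2 Size of the Logged Pools (Theorem 2)

*Upper bounds.* Take $x=(\kappa-\varepsilon/2)/p$, so that $c=\varepsilon/2$ and $\frac12W(x)\le\varepsilon/4$. For small $\varepsilon$ we have $x\ge1$, so $R$ does not depend on $\varepsilon$. Choose $L=O(\ln(1/\varepsilon))$ with $16R^3\rho^{-L}\le\varepsilon/4$.

Since $x<1/\beta$, at least half of the jobs are usable with probability tending to 1. On that event, the average in the proof of Theorem 1 has standard deviation at most $\varepsilon/4$ once $N\ge128R^2(kR)^{2L}/\varepsilon^2$. With the statistic of Lemma 3(ii), $N\ge128R^{2L+2}/\varepsilon^2$ suffices. In both cases the total error is at most $3\varepsilon/4+o(1)$.

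*Lower bound.* We use two facts about the Laguerre polynomials $\mathcal L_j$ (Szegő 1975, §§5.1 and 7.21). For $t\ge0$ and $v>-8$,

$$|\mathcal L_j(t)|\le e^{t/2},\qquad \int_0^\infty e^{-(8+v)t}\mathcal L_j(8t)\,dt=\frac{v^j}{(8+v)^{j+1}} .$$

Fix $L\ge1$. By these facts,

$$\sigma_\pm(t)=4e^{-4t}\Big(1\pm\tfrac12e^{-4t}\mathcal L_{L+1}(8t)\Big)$$

are probability densities on $[0,\infty)$ lying between $2e^{-4t}$ and $6e^{-4t}$. Their survival functions $S_\pm$ have hazard rate at least $4/3$. The inverse $\Delta_\pm$ of $-\ln S_\pm$ therefore satisfies $\Delta_\pm(0)=0$ and $0<\Delta_\pm'<1$.

Let $\xi_0=an_0/n$. Suppressing the sign, define

$$\Lambda_1(u)=u+(1-\xi_0)\Delta(u),\qquad \Lambda_2(u)=u-\xi_0\Delta(u).$$

Both increase from 0 to $\infty$, and $\Lambda_1\ge\Lambda_2$. For $u\ge0$, let $\Pr(H\le-u\mid X)$ equal $e^{-\Lambda_1(u)/k}$ if $X\le a$, and $e^{-\Lambda_2(u)/k}$ otherwise. This defines two managers, one for each sign.

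Suppose a fraction $\xi$ of a list is in zone 1. Put $v=\xi-\xi_0$ and $\Lambda=\xi\Lambda_1+(1-\xi)\Lambda_2=u+v\Delta$. Since $\Lambda_1=\Lambda+(1-\xi)\Delta$, the winner is in zone 1 with probability

$$\phi(\xi)=\int_0^\infty\xi\Lambda_1'e^{-\Lambda}du=\xi+\xi(1-\xi)\int_0^\infty S(t)e^{-vt}dt,$$

where we substituted $t=\Delta(u)$. The last integral equals $\big(1-\int\sigma(t) e^{-vt}dt\big)/v$. Therefore

$$\phi_-(\xi)-\phi_+(\xi)=\frac{4\xi(1-\xi)\,v^L}{(8+v)^{L+2}} . \tag{A.1}$$

In a logged job, given all depths, the hire is uniform within zone 1 or within the rest of the list. The two laws of a record are thus within $E|\phi_-(\xi)-\phi_+(\xi)|\le E|v|^L$ in total variation. Here $k\xi=\min\{k,B\}$, where $B$ is binomial with mean $k\xi_0<k$. Hence $E|v|^L=O_L(k^{-L/2})$. If $N\le k^{L/3}$, the two logs are at distance $o(1)$.

By Lemma 1 with $x=\kappa/p$, we have $1-\pi_\pm=q\phi_\pm(a)+o(1)$. At $\xi=a$, the value of $v$ tends to $a(1-\beta)>0$. So (A.1) gives $|\pi_+-\pi_-|\ge c_1c_2^L-o(1)$ for constants $c_1,c_2\in(0,1)$.

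Take $L=\lceil3c_0\ln(1/\varepsilon)\rceil$, with $c_0$ and $\varepsilon_0$ small enough that $c_1c_2^L\ge3\varepsilon$. The two-point inequality completes the proof. □

### A.3 Number of Hires (Theorem 3)

Fix $x\in(a,\kappa/p)$ and write $\bar G_j=1-G_j$. By continuity, we can choose levels $h\le h'$ with

$$k(a\bar G_1+b\bar G_2+c\bar G_3)(h)=n_h=k\big(a\bar G_1+(b+c)\bar G_2\big)(h').$$

Set $A=ak\bar G_1(h)/n_h$ and $A'=ak\bar G_1(h')/n_h$.

*The target.* In the union of Appendix A.1, candidates who belong to only one list receive $o(n_h)$ offers in expectation. The other hires from the union are also hired from each list. We may again use the threshold list.

For small $\eta>0$, consider the two levels above which $(1\pm\eta)n_h$ of its members are expected. By Chebyshev's inequality, each zone's count above each level is within $o_P(n_h)$ of its mean. With probability tending to 1, the hiring bar lies between the two levels. Zone 1 then receives a share within $\eta+o_P(1)$ of $A$. Since $\eta$ is arbitrary, $1-\pi=qA+o(1)$.

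*Upper bound.* Take $x<x_\lambda$. By Lemma 2, an $x$-usable job exists with probability tending to 1. In the first such job, give each candidate the weight $w$ from Lemma 3. Go down the manager's ranking until the accumulated weight reaches $n_h$. Let $\hat A$ be the weight collected from zone 1, divided by $n_h$.

The weights above any level in zones 1 and 2 have means $ak\bar G_1$ and $(b+c)k\bar G_2$. Their variances are at most $R$ times these means. The same two-level argument gives $\hat A=A'+o_P(1)$.

Since $h\le h'$, we have $A\ge A'$ and $1-A\ge\frac b{b+c}(1-A')$. Since $\bar G_2\le\bar G_1$, we also have $1-A'\le b+c$. Hence $0\le A-A'\le c$. The clipped estimator $1-q\hat A-qc/2$ thus has error at most $qc/2+o(1)$. Let $x\uparrow x_\lambda$.

*Lower bound.* Assume $x_\lambda<\kappa/p$, take $x\in(x_\lambda,\kappa/p)$, and put $h_0=1-n_h/k$. Manager 0 uses $H=\max\{U,\,h_0-U'/k\}$ if $X\le a$, and $H=U$ otherwise. Manager 1 subtracts 1 from these scores beyond depth $x$. By Lemma 2, their logs coincide with probability tending to 1.

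For manager 0, $h=h_0$ and $A=a$. For manager 1, the assumption $n_h\le ak$ puts $h$ in $[h_0-1/k,\,h_0]$. Then $1-A=bk\bar G_2(h)/n_h\to b$, so $A\to a+c$. The two values of $\pi$ differ by $qc+o(1)$. Apply the two-point inequality and let $x\downarrow x_\lambda$. □

### A.4 Fixed Shortlist (Theorem 4)

*Identification.* Seat a logged shortlist in random order, with screening scores $v_1,\dots,v_k$ and minimum $v_{\min}$. Their joint density is proportional to $v_{\min}^{\,r}$. A quota shortlist with the women in the first $k_f$ seats has density proportional to

$$\Big(\min_{i\le k_f}v_i\Big)^{r_f}\Big(\min_{i>k_f}v_i\Big)^{r_m}.$$

Let $\omega$ be the ratio of the second density to the first. The manager does not see gender, so $\omega\cdot\mathbf 1\{\text{the hire is in the first }k_f\text{ seats}\}$ has mean $\pi$.

*Upper bound.* Below, $C$ denotes constants that depend only on the sizes. Since $r_f<r_m$, we have $\omega\le Cv_{\min}^{\,r_f-r}$. In the log, $v_{\min}$ has density at most $Cv^r$.

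Multiply the statistic above by $\mathbf 1\{v_{\min}\ge\delta\}$ and average over jobs. The bias is at most $C\delta^{r_f+1}$. The condition $\gamma<1/2$ means $2r_f-r\le-2$, so the variance is at most

$$\frac CN\int_\delta^1v^{2r_f-r}dv\le\frac CN\,\delta^{2r_f-r+1}.$$

The choice $\delta=N^{-1/(r+1)}$ gives error $O(N^{-\gamma})$.

*Lower bound.* Compare $H=U$ with $H=U-\mathbf 1\{Q^S<\delta\}$. The logs coincide except with probability at most $CN\delta^{r+1}$. This is at most $1/2$ when $\delta$ is a small constant times $N^{-1/(r+1)}$.

Under the quota, the event that exactly one shortlisted woman and no shortlisted man scores below $\delta$ has probability of order $\delta^{r_f+1}$. On this event, the second manager hires a woman with probability $(k_f-1)/(k-1)$, and the first with probability $k_f/k$. All other events on which the managers differ have total probability $O(\delta^{r_f+2})$. The two values of $\pi$ therefore differ by order $N^{-\gamma}$, and the two-point inequality applies. □

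## References

Ash, R. (1965). *Information Theory*. Interscience.

Chatterjee, S. and P. Diaconis (2018). "The Sample Size Required in Importance Sampling". *Annals of Applied Probability* 28.2.

Cowgill, B. (2020). "Bias and Productivity in Humans and Algorithms: Theory and Evidence from Résumé Screening". Working paper.

Efron, B. and R. Thisted (1976). "Estimating the Number of Unseen Species: How Many Words Did Shakespeare Know?" *Biometrika* 63.3.

Fershtman, D. and A. Pavan (2021). "'Soft' Affirmative Action and Minority Recruitment". *American Economic Review: Insights* 3.1.

Geyik, S. C., S. Ambler, and K. Kenthapadi (2019). "Fairness-Aware Ranking in Search & Recommendation Systems with Application to LinkedIn Talent Search". arXiv:1905.01989.

Good, I. J. and G. H. Toulmin (1956). "The Number of New Species, and the Increase in Population Coverage, When a Sample Is Increased". *Biometrika* 43.

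Han, Y., H. Zhong, M. Lu, J. Blanchet, and Z. Zhou (2025). "Learning an Optimal Assortment Policy under Observational Data". arXiv:2502.06777.

Khan, Samir, M. Saveski, and J. Ugander (2024). "Off-Policy Evaluation Beyond Overlap: Sharp Partial Identification Under Smoothness". *ICML*.

Khan, Shakeeb and E. Tamer (2010). "Irregular Identification, Support Conditions, and Inverse Weight Estimation". *Econometrica* 78.6.

Kleinberg, J. and M. Raghavan (2018). "Selection Problems in the Presence of Implicit Bias". arXiv:1801.03533.

Lakkaraju, H., J. Kleinberg, J. Leskovec, J. Ludwig, and S. Mullainathan (2017). "The Selective Labels Problem: Evaluating Algorithmic Predictions in the Presence of Unobservables". *KDD*.

Li, D., L. Raymond, and P. Bergman (2024). "Hiring as Exploration". arXiv:2411.03616.

Manski, C. F. and J. V. Pepper (2000). "Monotone Instrumental Variables: With an Application to the Returns to Schooling". *Econometrica* 68.4.

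Orlitsky, A., A. T. Suresh, and Y. Wu (2016). "Optimal Prediction of the Number of Unseen Species". *PNAS* 113.47.

Parasurama, P. and P. Ipeirotis (2023). "Hiring with Algorithmic Fairness Constraints: Theory and Empirics". Working paper, New York University.

Parasurama, P. and P. Ipeirotis (2025). "Algorithmic Hiring and Diversity: Reducing Human-Algorithm Similarity for Better Outcomes". arXiv:2505.14388.

Polyanskiy, Y. and Y. Wu (2019). "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens". arXiv:1902.05616.

Swaminathan, A. et al. (2017). "Off-Policy Evaluation for Slate Recommendation". *NeurIPS*.

Szegő, G. (1975). *Orthogonal Polynomials*. 4th ed. American Mathematical Society.
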